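# A Cube-Root Barrier for Recovering Latent Time Series from Spatiotemporal Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatiotemporal causal discovery relies on recovering a few latent time series from a large grid of noisy measurements. In the spatial factor processes of Wang et al. (2025), the latents are spread over the grid by Gaussian kernels, and each grid point applies its own unknown link function. We determine how accurately the latents can then be recovered. Consider a planar grid of $L$ points, $T$ snapshots, Gaussian noise, and increasing bi-Lipschitz links of Hölder smoothness $\beta\ge1$. For well-spread latent trajectories, and $L,T$ above a constant, the minimax error over the snapshots in a fixed ball is

$$L^{-1/2}+(LT^{\beta})^{-1/3}$$

up to logarithmic factors. For a record of fixed length, refining the grid therefore gives a cube-root rate at every smoothness level. The rate of the linear model returns when $T$ reaches about $L^{1/(2\beta)}$. The lower bound holds with known kernels, and the upper bound with unknown kernels from a compact set of distinct shapes. We also show that the linear-model rate needs polynomially many snapshots even when the links are fixed before random latents are drawn.

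## 1. Introduction

Climate records and brain scans often have far more locations than time points. A common way to study their causal structure is to summarize the grid by a few latent time series and then search for causal links among these. Every error in the first step is passed on to the second.

SPACY (Wang et al., 2025) models the observation at a location as an unknown invertible function of a kernel-weighted sum of the latents. Its identifiability analysis assumes a continuum of locations and does not require a long record. The authors argue that the conclusion carries over to dense finite grids, because the system is heavily overdetermined. They do not give a rate.

For linear observations, redundancy gives an error of order $L^{-1/2}$ on a grid of $L$ points. With unknown links, however, each new grid point also brings a new unknown function. It is not clear how much of the redundancy survives.

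We show that the answer is governed by *near ties*, the locations where two snapshots feed almost the same value into the link. Elsewhere, the link can bend to absorb a small change in one snapshot without affecting the others. Up to logarithms, a change of size $\delta$ remains visible on only a fraction $T^\beta\delta$ of the grid. Detecting it requires $L\cdot T^\beta\delta\cdot\delta^2\gtrsim1$, which gives the cube root. Conversely, near ties hold the latents rigidly in place, so this rate can be attained.

| Setting | Record length | Error |
|---|---|---|
| Identity links, known kernels | any | $L^{-1/2}$ (least squares) |
| Unknown links, worst case | $T\lesssim L^{1/(2\beta)}$ | $(LT^\beta)^{-1/3}$ (Theorems 1, 2) |
| Unknown links, worst case | $T\gtrsim L^{1/(2\beta)}$ | $L^{-1/2}$ (Theorems 1, 2) |
| Unknown links fixed before the latents are drawn | $T\le L^{1/(2\beta+4)}$ | at least $(LT)^{-(\beta+2)/(2\beta+5)}$ (Theorem 3) |

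*Table 1. Recovery error under the assumptions of Section 3, for $L,T$ above a constant. Constants and logarithms are omitted.*

Under the assumptions of Section 3, we make three contributions.

1. We prove a lower bound of order $L^{-1/2}+(LT^\beta)^{-1/3}$, with a logarithmic loss when $\beta\ge2$. It applies to every estimator, even one that knows the kernels.
2. We construct an estimator that attains this rate up to logarithms without knowing the kernels or links. It uses no model of the latent dynamics, but it is not computationally efficient.
3. We prove that a polynomial slowdown persists for independent random latents and links fixed in advance. We do not claim that this last exponent is sharp.

## 2. Related Work

**Spatial Factors and Post-Nonlinear Mixtures.** Radial basis factors were used by Manning et al. (2014). Wang et al. (2025) combine them with location-specific links and a latent causal model. The observation map is a post-nonlinear mixture (Taleb & Jutten, 1999). Lyu & Fu (2022) show that redundant channels identify the links of such mixtures without independence of the sources. Their finite-sample theorem bounds the remaining nonlinearity for noiseless data. We are not aware of an earlier lower bound or recovery rate for nonlinear spatial factor processes.

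**Nonlinear Factor Models.** Chen et al. (2021) and Huang & Gu (2026) study factor estimation with a known link. Feng (2023) allows an unspecified nonlinear structure, with both dimensions of the data growing. Our bounds concern the individual latent coordinates, and they cover both fixed and growing $T$.

**Incidental Parameters and Cube-Root Rates.** The links are incidental parameters in the sense of Neyman & Scott (1948). Eliminating a unit-specific monotone effect by comparing periods is an idea from panel econometrics (Manski, 1987; Abrevaya, 2000). Maximum score estimators converge at a cube-root rate because their information lies near a boundary (Kim & Pollard, 1990). Chamberlain (2010) gives an obstruction to the parametric rate in binary panels. These are the closest precedents for our lower bound. Here the regressors are themselves latent, the noise law is known, and we determine the joint dependence on $T$ and $\beta$.

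**Tools.** Our estimator follows the testing approach of Le Cam (1973) and Birgé (2006), with linear tests between convex hypotheses (see Goldenshluger et al., 2015). Its analysis borrows the viewpoint of infinitesimal rigidity (Asimow & Roth, 1978) and uses an elementary sampling inequality of the kind studied by Narcowich et al. (2005).

## 3. Spatial Factor Processes on a Finite Grid

**Problem Setting.** Let $\mathcal G$ consist of the $L=n^2$ cell centres of the regular $n\times n$ partition of $(0,1)^2$. We observe $X_t(\ell)$ for $\ell\in\mathcal G$ and $t\in[T]$. If several series are recorded, $T$ counts all their snapshots. The goal is to estimate the trajectory $Z=(Z_1,\dots,Z_T)$, where $Z_t\in\mathbb R^D$ and $D\ge2$ is fixed.

### 3.1 Forward Model

The observations are

$$X_t(\ell)=g_\ell\big(u_t(\ell)\big)+\varepsilon_t(\ell),\qquad u_t(\ell)=F(\ell)^\top Z_t, \tag{1}$$

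with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. As in the identifiability definition of Wang et al. (2025), we condition on $Z$ and treat it as an unknown parameter.

**Spatial Factors.** We take $F_d=e^{q_d}$, where $q_d$ is a polynomial of degree at most two. This covers isotropic and anisotropic Gaussian kernels. The tuple $q=(q_1,\dots,q_D)$ lies in a compact set $\Theta$, on which $q_d-q_{d'}$ is nonconstant whenever $d\ne d'$.

**Links.** Fix $\beta\ge1$ and $M>1$. Put $m=\lceil\beta\rceil$ and $\alpha=\beta-m+1\in(0,1]$. The class $\mathcal H_\beta(M)$ consists of functions $g:\mathbb R\to\mathbb R$ whose difference quotients lie in $[1/M,M]$. When $\beta>1$, we also require that $|g^{(j)}|\le M$ for $1\le j<m$, and that $g^{(m-1)}$ be $\alpha$-Hölder with constant $M$. Each $g_\ell$ belongs to this convex class. No relation between the links at different locations is assumed.

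**Latent Time Series.** Let $B$ be the closed unit ball of $\mathbb R^D$, and let $I=\{t:Z_t\in B\}$. Any other fixed radius reduces to this one by rescaling $F$.

**Definition 1 (Regular Trajectory).** Fix $\kappa>0$. A trajectory is *regular* if $\sum_t|Z_t|^2\le T/\kappa$ and

$$\kappa T\operatorname{vol}(A\cap B)-\kappa^{-1}\log T\le\#\{t:Z_t\in A\cap B\}\le\kappa^{-1}\big(T\operatorname{vol}(A\cap B)+\log T\big)$$

whenever $A$ is a ball centred in $B$ or a slab between two parallel hyperplanes.

**Proposition 1.** *Suppose the conditional density of each $Z_t$ given the past lies between $c_1\mathbf 1_B(z)$ and $C_1(1+|z|)^{-D-5}$, with $c_1>0$. There are $\kappa_0,C>0$, depending only on $c_1,C_1,D$, such that for $\kappa\le\kappa_0$ the trajectory is regular with probability at least $1-C/T$.*

This covers additive Gaussian noise causal models with bounded mechanisms, including those with acyclic instantaneous effects.

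From now on, positive constants $c,C$ may change from line to line. They depend only on $D,\Theta,\beta,M,\kappa,\sigma$.

### 3.2 Estimation by Pairwise Tests

A *candidate* is a pair $\theta=(q,Z)$ with $q\in\Theta$ and $\sum_t|Z_t|^2\le T/\kappa$. Its possible mean arrays form the convex set

$$\mathcal C(\theta)=\big\{(g_\ell(u_t(\ell)))_{\ell,t}:g_\ell\in\mathcal H_\beta(M)\big\}\subset\mathbb R^{LT}.$$

Choose a finite net of candidates that approximates the array $(u_t(\ell))$ of every candidate within Euclidean distance $\sqrt T$. A volume argument gives such a net with at most $e^{CT\log L}$ elements. Put $R=C_R\sqrt{T\log L}$, with $C_R$ a sufficiently large constant.

For each pair in the net with $\operatorname{dist}(\mathcal C(\theta),\mathcal C(\theta'))\ge R$, fix a separating hyperplane at distance at least $R/2$ from both sets. Reject the candidate whose set lies on the opposite side from $X$. The estimator $\widehat Z$ is the trajectory of the first candidate that is never rejected, or zero if there is none.

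Each test is valid for all links simultaneously. The $L$ unknown functions therefore do not enter the size of the net.

## 4. Minimax Analysis

The links can absorb a common shift of all $Z_t$. They can also absorb multiplication of all factors by a common Gaussian, which moves the kernel centres. The nonlinear identifiability statement of Wang et al. (2025) has to be read modulo these two symmetries. We therefore measure the error in the latents only, and allow a shift.

**Definition 2 (Recovery Error).** With $P$ ranging over permutation matrices, $S$ over diagonal matrices and $b$ over vectors, set

$$\operatorname{err}(\widehat Z,Z)^2=\min_{P,S,b}\frac1T\sum_{t\in I}|Z_t-SP\widehat Z_t-b|^2.$$

**Theorem 1 (Cube-Root Lower Bound).** *Suppose $\kappa$ is at most a positive constant depending on $D$, and $L,T\ge C$. For every $q\in\Theta$ and every estimator, there are a regular trajectory contained in $B$ and infinitely differentiable links in $\mathcal H_\beta(M)$ such that, with probability at least $3/4$,*

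$$\operatorname{err}(\widehat Z,Z)\ge c\Big[L^{-1/2}+\big(LT^\beta(\log L)^{\lfloor\beta\rfloor-1}\big)^{-1/3}\Big].$$

**Theorem 2 (Matching Upper Bound).** *Suppose $L,T\ge C$. For every $q\in\Theta$, every regular trajectory and all links in $\mathcal H_\beta(M)$, the estimator of Section 3.2 satisfies, with probability at least $1-L^{-T}$,*

$$\operatorname{err}(\widehat Z,Z)\le C\left[\Big(\frac{\log L}{L}\Big)^{1/2}+\Big(\frac{\log L}{L}\Big)^{1/3}\Big(\frac{\log T}{T}\Big)^{\beta/3}\right].$$

The two bounds differ by at most a power of $\log L$, uniformly in $T$. The main step toward Theorem 2 is the following deterministic form of identifiability.

**Proposition 2 (Stability).** *Let $q,q'\in\Theta$ have factors $F,F'$, and suppose the following conditions hold.*

1. ***Trajectories:*** *$Z$ is regular and $\sum_t|Z'_t|^2\le T/\kappa$.*
2. ***Approximate agreement:*** *$F'(\ell)^\top Z'_t=h_\ell(u_t(\ell))+r_t(\ell)$, where $h_\ell\in\mathcal H_\beta(M')$ and $\sum_{\ell,t}r_t(\ell)^2\le LT\nu^2$.*
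3. ***Resolution:*** *$T\ge C$ and $C/\sqrt L\le\nu\le c$.*

*Then, with constants that may also depend on $M'$,*

$$\operatorname{err}(Z',Z)\le C\big[\nu+\nu^{2/3}(\log T/T)^{\beta/3}\big].$$

In Theorem 1, the difficult links are chosen together with the trajectory. The next result shows that a polynomial loss occurs without this dependence.

**Theorem 3 (Links Fixed in Advance).** *Suppose $C\le T\le L^{1/(2\beta+4)}$, and let the $Z_t$ be independent and uniform on $B$. For every $q\in\Theta$ and every estimator, there are nonrandom links in $\mathcal H_\beta(M)$ such that, with probability at least $3/4$ over the latents and the noise,*

$$\operatorname{err}(\widehat Z,Z)\ge c\,(LT)^{-(\beta+2)/(2\beta+5)}.$$

All proofs are in Appendix A.

**Grid size and record length.** For fixed $T\ge C$, the minimax error is $L^{-1/3+o(1)}$ for every $\beta$. Smoothness changes the value of additional snapshots, but it does not change this exponent. If $T=L^a$ with $a>0$, the error is $L^{-1/2+o(1)}$ exactly when $a\ge1/(2\beta)$. For links fixed in advance, $a\ge1/(2\beta+4)$ is still necessary.

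**Relation to the causal graph.** These results describe the accuracy of the series passed to a causal discovery algorithm. They do not give a lower bound for recovering the graph itself.

## 5. Conclusion

For planar Gaussian factors, increasing bi-Lipschitz links and regular trajectories, we determined the minimax error of latent recovery up to logarithms. A dense grid gives consistency from a record of constant length, but only at a cube-root rate. Matching the linear model takes about $L^{1/(2\beta)}$ snapshots. The exact logarithmic factors, an efficient optimal estimator, and the sharp rate for links fixed in advance remain open.

# Appendix

## A. Theory

Throughout, $\mathbf e$ denotes the first coordinate vector of $\mathbb R^D$.

### A.1 Regular Trajectories

*Proof of Proposition 1.* Round the parameters of the balls and slabs to a mesh of size $1/T$, and shrink or enlarge the resulting sets by $O(1/T)$. This gives at most $T^C$ subsets of $B$ such that each $A\cap B$ lies between two of them whose volumes differ by at most $C/T$.

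Let $N$ count the visits to one of these sets, of volume $v$. Conditioning successively on the past gives

$$\mathbb Ee^{N}\le e^{2C_1Tv},\qquad\mathbb Ee^{-N}\le e^{-c_1Tv/2}.$$

By Markov's inequality and a union bound, all these counts lie between $c_1Tv/2-C\log T$ and $2C_1Tv+C\log T$ with probability at least $1-1/T$.

The conditional fourth moments of $Z_t$ are bounded. Chebyshev's inequality for the martingale $\sum_t(|Z_t|^2-\mathbb E[|Z_t|^2\mid\text{past}])$ gives $\sum_t|Z_t|^2\le CT$ with probability at least $1-C/T$. ∎

### A.2 Lower Bounds

Both lower bounds use the same perturbation. Let the $Z_t^0$ be independent and uniform on $B$, and let the $\omega_t\in\{0,1\}$ be independent fair bits. For $0<\delta\le1/2$, put

$$I_0=\{t:|Z^0_t|\le1/2\},\qquad Z_t=Z_t^0+\delta\,\omega_t\mathbf 1\{t\in I_0\}\,\mathbf e. \tag{2}$$

The $Z_t$ are independent and lie in $B$. Their density is between $1/2$ and $3/2$ times the uniform density, and their law is within $C\delta$ of uniform in total variation. Write $u^0_t(\ell)=F(\ell)^\top Z_t^0$. Both $u_t(\ell)$ and $u_t^0(\ell)$ have densities bounded by $C$.

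**Lemma 1 (Fano Bound).** *There is $c_*>0$ such that the following holds for $T\ge C$. Let $\mathbb P,\mathbb Q$ be laws of $(Z^0,\omega,Y)$ with the above marginal for $(Z^0,\omega)$. Suppose that $Y$ is independent of $\omega$ given $Z^0$ under $\mathbb Q$, and that $\mathrm{KL}(\mathbb P\Vert\mathbb Q)\le c_*T$. Then every estimator based on $Y$ has $\mathbb P(\operatorname{err}\le c_*\delta)\le1/8$.*

*Proof.* Put $N=|I_0|$. With probability at least $15/16$, we have $N\ge2^{-D-1}T$. Fix such a $Z^0$ and a value of $\widehat Z$, and take $c_*$ small.

Consider the first latent coordinate on $I_0$. If $\operatorname{err}\le c_*\delta$, then $(\omega_t)_{t\in I_0}$ lies within $\sqrt N/100$ of an affine subspace of dimension at most $D+1$. This subspace depends only on $Z^0$ and $\widehat Z$.

The projections of these bit vectors onto the subspace form a set of diameter at most $\sqrt N$. It can be covered by $C$ balls of radius $\sqrt N/100$. Two bit vectors assigned to the same ball differ in at most $N/625$ places, so each ball accounts for at most $2^{N/2}$ of them.

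Hence $E=\{\operatorname{err}\le c_*\delta,\ N\ge2^{-D-1}T\}$ has $\mathbb Q(E)\le Ce^{-cT}$, with constants independent of $c_*$. The data processing inequality gives

$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\Vert\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}\le\frac1{16}.\qquad∎$$

#### A.2.1 Proof of Theorem 1

Put $\Lambda=(\log L)^{\lfloor\beta\rfloor-1}$ and

$$\delta_*=\max\{L^{-1/2},(LT^\beta\Lambda)^{-1/3}\}.$$

Use (2) with $\delta=\gamma\delta_*$, where $\gamma$ is a small constant chosen last. Fix a location and omit it from the notation.

**Step 1: Few snapshots are crowded.** For a given $t$ and $j\le m$, let $d_j$ be the minimum of $1/T$ and the $j$th smallest distance $|u_s-u_t|$, $s\ne t$. Call $t$ *free* if

$$\Pi_t:=d_1\cdots d_{m-1}d_m^\alpha\ge\delta_*.$$

Define integers $k_j\ge0$ by $2^{-k_j-1}<Td_j\le2^{-k_j}$. Each $j$ with $k_j\ge1$ requires a distinct neighbour within $2^{-k_j}/T$ of $u_t$. By a union bound over these neighbours, a given vector $(k_j)$ has probability at most $C2^{-\sum_jk_j}$.

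If $t$ is not free, then

$$k_1+\dots+k_{m-1}+\alpha k_m>y:=\log_2\frac1{T^\beta\delta_*}-m.$$

For any $i\ge1$ and real $y'$, the sum of $2^{-(k_1+\dots+k_i)}$ over $k_1+\dots+k_i>y'$ is at most $C2^{-y'}(1+y'_+)^{i-1}$. If $\alpha=1$, apply this with $i=m$. If $\alpha<1$, apply it with $i=m-1$ and $y'=y-\alpha k_m$, and then sum the geometric series in $k_m$. In both cases $i=\lfloor\beta\rfloor$. Since $y_+\le\log_2L$,

$$\mathbb P(t\text{ is not free})\le C\min\{1,T^\beta\delta_*\Lambda\}. \tag{3}$$

**Step 2: The link hides every free snapshot.** Fix a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. For free $t$, define

$$\psi_t(u)=\chi\Big(\frac{u-u_t}{d_m}\Big)\prod_{s\ne t:\ |u_s-u_t|<d_m}\frac{u-u_s}{u_t-u_s}.$$

Then $\psi_t(u_t)=1$ and $\psi_t(u_s)=0$ for $s\ne t$. The product has one factor for each $j$ with $d_j<d_m$. Rescaling by $d_m$ gives

$$\|\psi_t^{(j)}\|_\infty\le Cd_m^{-j}\prod_{i<m}\frac{d_m}{d_i}=\frac{Cd_m^{\beta-j}}{\Pi_t},\qquad0\le j\le m.$$

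Thus the first derivative, and all derivatives of order below $m$, are at most $C/\delta_*$. Interpolating between $j=m-1$ and $j=m$ gives the same bound for the $\alpha$-Hölder constant of $\psi_t^{(m-1)}$.

A point $u$ lies in at most $2m$ of the supports. Otherwise $m+1$ of their centres would lie on one side of $u$. The farthest of these would have $m$ neighbours closer than its own $d_m$, which is impossible.

Consequently, for small $\gamma$, the smooth function

$$g(u)=u-\sum_{t\text{ free}}(u_t-u_t^0)\,\psi_t(u)$$

belongs to $\mathcal H_\beta(M)$. It satisfies $g(u_t)=u_t^0$ for free $t$, and $g(u_t)=u_t$ otherwise.

**Step 3: Information bound.** Use these links at every location, and let $\mathbb P$ be the resulting law of $(Z^0,\omega,X)$. Under $\mathbb Q$, let $X=u^0+\varepsilon$. By (3),

$$\mathrm{KL}(\mathbb P\Vert\mathbb Q)\le C\gamma^2\,LT\delta_*^2\min\{1,T^\beta\delta_*\Lambda\}\le C\gamma^2T.$$

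For small $\gamma$, Lemma 1 applies. By Proposition 1, $Z$ is regular with probability at least $7/8$. So with probability at least $3/4$, $Z$ is regular and $\operatorname{err}>c_*\delta$. Conditioning on a suitable value of $(Z^0,\omega)$ proves the theorem. ∎

#### A.2.2 Proof of Theorem 3

Put $\rho=(LT)^{-1/(2\beta+5)}$, and use (2) with $\delta=\gamma\rho^{\beta+2}$ for a small constant $\gamma$. Partition the domain into $O(\rho^{-2})$ squares $Q$ of side at most $\rho$, and choose $x_Q\in Q$. Fix a smooth $\varphi\ge0$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\varphi(\cdot-k)=1$.

Let $K=\lceil\sup|F|/\rho\rceil+1$. For $\ell\in Q$, put

$$g^\xi_\ell(u)=u+W^\xi_\ell(u),\qquad W_\ell^\xi(u)=\rho^{\beta+1}\sum_{|k|\le K}\xi_{Q,k}\,\varphi(u/\rho-k).$$

Take the $\xi_{Q,k}$ to be independent standard Gaussians, independent of $(Z^0,\omega)$. There are $O(\rho^{-3})$ of them. For small $\rho$, they are all at most $\rho^{-1/2}$ in absolute value with probability at least $15/16$. On that event, the derivative and Hölder bounds for $W^\xi_\ell$ are $O(\sqrt\rho)$, so every link lies in $\mathcal H_\beta(M)$.

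**A compensating shift.** Assign $(Q,k)$ to the least $t\in I_0$, if any, such that $|u_t^0(\ell)-k\rho|<\rho$ for some $\ell\in Q$. Set $\zeta_{Q,k}=\delta\omega_tF_1(x_Q)\rho^{-\beta-1}$ for an assigned pair, and $\zeta_{Q,k}=0$ otherwise. The functions $u^0_t$ are uniformly Lipschitz, so $O(T\rho^{-2})$ pairs are assigned. Hence $|\zeta|^2\le C\gamma^2T$.

Let $\xi'=\xi+\zeta$. At any location,

$$g^\xi(u_t)-g^{\xi'}(u_t^0)=\big[u_t-u_t^0-W^\zeta(u_t^0)\big]+\big[W^\xi(u_t)-W^\xi(u_t^0)\big].$$

The second bracket has mean square $O(\delta^2\rho^{2\beta})$. The first is always $O(\delta)$.

Suppose no other $u_s^0$ lies within $C\rho$ of $u^0_t$. Then every pair $(Q,k)$ with $\varphi(u_t^0/\rho-k)\ne0$ is assigned to $t$ if $t\in I_0$, and is unassigned otherwise. In either case the first bracket is $O(\delta\rho)$. The exceptional event has probability $O(T\rho)$, so the whole difference has mean square $O(\delta^2T\rho)$.

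**Information bound.** Take $Y=(\xi',X)$. Under $\mathbb P$, let $X=g^\xi(u)+\varepsilon$. Under $\mathbb Q$, let $\xi'$ be an independent standard Gaussian vector, and let $X=g^{\xi'}(u^0)+\varepsilon$. The chain rule gives

$$\mathrm{KL}(\mathbb P\Vert\mathbb Q)\le C\gamma^2T+C\,LT\cdot\delta^2T\rho\le C\gamma^2T.$$

Lemma 1 applies for small $\gamma$. Replacing the law of $Z$ by the uniform product law changes probabilities by at most $C\delta T$, which is at most $1/16$ in the stated range of $T$.

Thus, for uniform latents, the links are admissible and $\operatorname{err}>c_*\delta$ with probability at least $3/4$. Since $\xi$ is independent of $Z$, some fixed admissible $\xi$ has the required property. ∎

### A.3 Rigidity

Let $\mathcal P$ be the space of tuples $p=(p_1,\dots,p_D)$ of polynomials of degree at most two with $p_1\equiv0$ and $p_d(0)=0$. Give it the Euclidean norm of the coefficients. Products such as $pF$ and $e^pF$ are taken coordinatewise.

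Exponentials of polynomials with nonconstant pairwise differences are linearly independent over the polynomials. To see this, restrict a relation to a generic line and compare growth at infinity. In particular, the vectors $F(x)$ span $\mathbb R^D$ as $x$ ranges over any nonempty open set.

**Lemma 2.** *Let $q,q'\in\Theta$, and let $A$ be a $D\times D$ matrix.*

*(a) Suppose $A^\top F'(x)$ is a positive multiple of $F(x)$ for a dense set of $x$ in the square. Then there is a permutation $\pi$ such that every $(q'_{\pi(d)}-q_d)-(q'_{\pi(1)}-q_1)$ is constant.*

*(b) Suppose $p\in\mathcal P$ and $A^\top F+pF$ is parallel to $F$ on a nonempty open set. Then $p=0$ and $A$ is a scalar matrix.*

*Proof.* Order the classes $[q]$ of polynomials modulo constants lexicographically. This order is compatible with addition.

(a) Put $G=A^\top F'$. Each $G_d$ is nonzero, and $G_dF_1=G_1F_d$ identically. The largest exponent class in $G_d$ therefore equals the largest in $G_1$ plus $[q_d-q_1]$. These are $D$ distinct classes among $[q'_1],\dots,[q'_D]$, and they define $\pi$.

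(b) The function $A_{dd}+p_d+\sum_{j\ne d}A_{jd}e^{q_j-q_d}$ does not depend on $d$. By linear independence, neither does its polynomial part. Hence $p=0$ and the diagonal entries agree. The remaining sum has only negative exponent classes when $[q_d]$ is largest, and only positive ones when $[q_d]$ is smallest. It must vanish, so all off-diagonal entries are zero. ∎

#### A.3.1 Exact Ties

Fix $q\in\Theta$. A *crossing* is a triple $(z,z',x)\in B\times\operatorname{int}B\times(0,1)^2$ such that $F(\cdot)^\top(z-z')$ vanishes at $x$ with nonzero gradient. For $p\in\mathcal P$ and an arbitrary function $\Delta:B\to\mathbb R^D$, the *strain* of this crossing is

$$F(x)^\top\big(\Delta(z)-\Delta(z')\big)+(pF)(x)^\top(z-z'). \tag{4}$$

Fix a directional derivative $\partial$ with $\partial(q_1-q_2)\not\equiv0$. The vectors $F$ and $\partial F$ are independent on a dense open subset $\Omega$ of the square. We will use the following observation.

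> **(O)** Let $U\subset\operatorname{int}B$ be open and convex, and let $E$ be dense in $U$. Suppose $z\in B$, $x\in\Omega$ and $F(x)^\top z\in F(x)^\top U$. The points $z'\in U$ with $F(x)^\top(z-z')=0$ and $\partial F(x)^\top(z-z')\ne0$ form a nonempty relatively open subset of $z+F(x)^\perp$. By the implicit function theorem, each such $(z,z',x)$ is a limit of crossings $(z,z'',x')$ with $z''\in E$.

The hypothesis of (O) is open in $x$. When it holds, $z$ therefore has $D$ crossings with points of $E$ whose vectors $F(x')$ are independent. We say that these crossings *attach* $z$ to $E$. Every $z\in B$ can be attached to $\operatorname{int}B$, because $|F(x)^\top z|<|F(x)|$ for some $x\in\Omega$.

**Lemma 3 (Infinitesimal Rigidity).** *If all strains vanish, then $p=0$ and $\Delta(z)=\mu z+b$ for some scalar $\mu$ and vector $b$.*

*Proof.* Choose $x_0,\dots,x_D$ with two properties:

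- Any $D$ of the vectors $F(x_i)$ are independent.
- For every set $S$ of $D-1$ indices and every $i\in S$, the vector $\partial F(x_i)$ lies outside $\operatorname{span}\{F(x_j):j\in S\}$.

Each condition asks that an analytic determinant be nonzero. None of these determinants vanishes identically, so a generic choice works.

Choose nonzero $\gamma_i$ such that the vectors $a_i=\gamma_iF(x_i)$ satisfy $a_0=a_1+\dots+a_D$. Let $b_1,\dots,b_D$ be the basis dual to $a_1,\dots,a_D$. By the second property, two interior points that differ by a nonzero multiple of $b_j$ form a crossing at every $x_i$ with $i\notin\{0,j\}$. Two that differ by a nonzero multiple of $b_j-b_k$, $j\ne k$, form a crossing at $x_0$.

Put $\dot a_i=\gamma_i(pF)(x_i)$, and define $\mu_i$ by $\sum_{i\ge1}\mu_ia_i=\sum_{i\ge1}\dot a_i-\dot a_0$. Define $A_0$ by $A_0^\top a_i=\mu_ia_i-\dot a_i$ for $i\ge1$. Then $A_0^\top a_i+\dot a_i$ is a multiple of $a_i$ for every $i$, including $i=0$. So $\Delta_0(z)=\Delta(z)-A_0z$ satisfies

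$$a_i^\top\big(\Delta_0(z)-\Delta_0(z')\big)=0\quad\text{at each crossing }(z,z',x_i).$$

Fix an interior point $z_0$ and a small box $U=\{z_0+\sum_jy_jb_j:|y_j|<\rho\}\subset\operatorname{int}B$. The crossings at $x_i$, $i\ge1$, show that on $U$

$$a_i^\top\big(\Delta_0(z)-\Delta_0(z_0)\big)=\phi_i(y_i)$$

for functions with $\phi_i(0)=0$. The crossings at $x_0$ give $\phi_j(y)+\phi_k(y')=\phi_j(y+y')$ whenever $j\ne k$ and all arguments lie in $(-\rho,\rho)$. Thus the $\phi_i$ coincide and are linear on rational arguments. It follows that $\Delta(z)=Az+b$ on a dense subset $E$ of $U$, for some $A$ and $b$.

Apply (O) with $z\in E$ and any $x\in\Omega$. Passing to the limit in (4) shows that $(A^\top F+pF)(x)$ annihilates $F(x)^\perp$. Lemma 2(b) gives $p=0$ and $A=\mu\,\mathrm{Id}$.

Every point of $U$ can be attached to $E$, so (4) extends the formula $\Delta(z)=\mu z+b$ to all of $U$. The interior of $B$ is connected, so $\mu$ and $b$ are the same for all boxes. Attaching the boundary points completes the proof. ∎

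**Lemma 4 (Finite Rigid Frame).** *There are a finite set $Y\subset B$ containing $0$ and $\mathbf e/2$, and a finite list $\mathcal E$ of crossings between points of $Y$, with the following properties.*

*(a) Every point of $B$ can be attached to $Y$.*

*(b) If $\Delta(0)=0$, $\mathbf e^\top\Delta(\mathbf e/2)=0$, and all strains in $\mathcal E$ vanish, then $p=0$ and $\Delta|_Y=0$.*

*Proof.* By the implicit function theorem, the $D$ points that attach $z$ also attach all points near $z$. By compactness, some finite set $Y_0$ attaches every point of $B$. Add $0$ and $\mathbf e/2$ to it.

Regard the strains, the coordinates of $\Delta(0)$, and $\mathbf e^\top\Delta(\mathbf e/2)$ as linear forms in $(p,\Delta)$. Each involves finitely many coordinates. By Lemma 3, their common kernel is zero.

Every coordinate is therefore a finite linear combination of these forms. Otherwise, some linear functional on the space of finitely supported forms would vanish on their span but not on that coordinate. Such a functional is evaluation at a nonzero $(p,\Delta)$ in the common kernel, which is impossible.

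Take finitely many crossings that, together with the normalizing forms, express $p$ and $\Delta|_{Y_0}$. Let $Y$ consist of $Y_0$ and the endpoints of these crossings. Finally, add crossings that attach each point of $Y$ to $Y_0$. ∎

#### A.3.2 Near Ties

For a constant $c_0>0$, let $\mathcal T_\eta$ be the set of $(\ell,t,s)\in\mathcal G\times I\times I$ such that

$$|u_t(\ell)-u_s(\ell)|\le\eta,\qquad|u_t(\ell)|\le(1-c_0)|F(\ell)|. \tag{5}$$

Given $p\in\mathcal P$, $\lambda\in\mathbb R$ and vectors $(\Delta_t)_{t\in I}$, write

$$w_t(\ell)=(e^pF)(\ell)^\top\Delta_t+\lambda\,(e^pF-F)(\ell)^\top Z_t,\qquad\Gamma^2=|\lambda p|^2+\frac1T\sum_{t\in I}|\Delta_t|^2. \tag{6}$$

**Lemma 5 (Near-Tie Inequality).** *There are $c_0,C_0>0$ with the following property. Suppose $q\in\Theta$, $Z$ is regular, $T\ge C_0$, $|p|\le c_0$ and $C_0/n\le\eta\le c_0$. Suppose also that $\sum_I\Delta_t=0$ and $\sum_IZ_t^\top\Delta_t=0$. Then for every $a\ge0$,*

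$$\Gamma^2\le C_0a^2+\frac{C_0}{\eta LT^2}\sum_{(\ell,t,s)\in\mathcal T_\eta}\big(|w_t(\ell)-w_s(\ell)|-a\big)_+^2.$$

*Proof.* By compactness of $\Theta$, it suffices to treat $q$ near a fixed $q^*$. Take the frame of Lemma 4 for $q^*$.

**Step 1: Each crossing yields many near ties.** Consider a crossing $(z,z',x)$. There are arbitrarily small axis-parallel rectangles about $x$ such that $F^\top(z-z')$ has strictly opposite signs on two opposite sides. This persists under small changes of $q,z,z'$.

Each of the at least $cn$ grid lines joining those sides contains a zero. The function is uniformly Lipschitz. Hence, for $C_0/n\le\eta\le c_0$, each line has at least $c\eta n$ grid points in the rectangle where its absolute value is at most $\eta$.

Since $z'$ is interior, the second condition in (5) also holds when the rectangle, the perturbations and $c_0$ are small. Thus every pair $t,s\in I$ with $(Z_t,Z_s)$ close to $(z,z')$ has at least $c\eta L$ near ties in the rectangle.

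**Step 2: Choice of neighbourhoods.** Lemma 4(b) says that a fixed finite matrix is injective. Choose the rectangles for $\mathcal E$, and the permitted perturbations, so small that its least singular value stays bounded below.

For each $z\in B$, choose rectangles for its $D$ attaching crossings so that their vectors $F(\ell)$ stay uniformly independent. Cover $B$ by finitely many of the neighbourhoods that Step 1 provides for these crossings. Only finitely many crossings are now in use. Let $\rho\le1/8$ be a permitted perturbation radius for all of them.

**Step 3: A random copy of the frame.** For each $y\in Y$, choose $t_y$ uniformly among the indices in $I$ with $|Z_{t_y}-y|\le\rho$. Regularity gives at least $cT$ choices. Choose one more index $t$ uniformly from $I$. Make all these choices independently.

Consider the crossings in $\mathcal E$ and the $D$ attaching crossings for a neighbourhood containing $Z_t$. Each corresponds to a pair of chosen indices. For each, choose a near-tie location uniformly in its rectangle. This gives a bounded number of random triples $(\ell,i,j)\in\mathcal T_\eta$. Each takes any given value with probability at most $C/(\eta LT^2)$.

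Choose $\mu,b$ so that $\widetilde\Delta_s=\Delta_s-\mu Z_s-b$ satisfies $\widetilde\Delta_{t_0}=0$ and $\mathbf e^\top\widetilde\Delta_{t_{\mathbf e/2}}=0$. These depend only on two frame indices, and $\mathbb E\mu^2\le C\Gamma^2$. Define $\widetilde w$ by (6) with $\widetilde\Delta$ in place of $\Delta$.

We have $\lambda(e^{p_d}-1)=(1+O(|p|))\lambda p_d$ pointwise. So the differences $\widetilde w_i(\ell)-\widetilde w_j(\ell)$ on the frame are obtained by applying a small perturbation of the strain matrix to $(\lambda p,(\widetilde\Delta_{t_y})_y)$. By Step 2, they control the norm of this vector. The attaching triples then control $\widetilde\Delta_t$. Summing over the chosen triples,

$$|\lambda p|^2+|\widetilde\Delta_t|^2\le C\sum|\widetilde w_i(\ell)-\widetilde w_j(\ell)|^2\le C\sum|w_i(\ell)-w_j(\ell)|^2+C\mu^2(\eta+|p|)^2.$$

The last inequality uses $|(e^pF)(\ell)^\top(Z_i-Z_j)|\le\eta+C|p|$.

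**Step 4: Averaging.** The two orthogonality conditions give $\sum_I|\widetilde\Delta_s|^2\ge\sum_I|\Delta_s|^2$ for all $\mu,b$. Since $t$ is independent of the frame indices, the left side has expectation at least $\Gamma^2$.

The last term has expectation at most $Cc_0^2\Gamma^2$, and is absorbed by decreasing $c_0$. Now use $v^2\le2a^2+2(|v|-a)_+^2$ and the bound on the probability of each triple. ∎

### A.4 Upper Bound

For a permutation $\pi$, let $p^\pi_d$ be $(q'_{\pi(d)}-q_d)-(q'_{\pi(1)}-q_1)$ minus its value at the origin. Then $p^\pi\in\mathcal P$.

**Lemma 6 (Localization).** *Assume conditions 1 and 2 of Proposition 2. If $\nu$ is sufficiently small and $L,T$ are sufficiently large, then $|p^\pi|\le c_0$ for some $\pi$.*

*Proof.* Suppose not. Take a sequence of counterexamples indexed by $k$, with $\nu_k\to0$ and $L_k,T_k\to\infty$. We may assume that their kernel parameters converge to $q,q'\in\Theta$.

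Fix dense sequences $(x_i)$ in the square and $(z_j)$ in $B$. Let $\rho_k\to0$ slowly. For $i,j\le1/\rho_k$, choose a random grid point $\ell_{ik}$ within $\rho_k$ of $x_i$. Independently, choose a random $t_{jk}\in I$ with $|Z_{t_{jk}}-z_j|\le\rho_k$.

By regularity, the expected sum of squared residuals over these choices is at most $C\nu_k^2\rho_k^{-D-4}$. This tends to zero if $\rho_k$ decreases slowly enough. We may therefore fix the choices so that $r_{t_{jk}}(\ell_{ik})\to0$ for all $i,j$.

Subtract $Z'_{t_{1k}}$ from every $Z'_t$, and subtract the corresponding constants from the links. The functions $h_{\ell_{ik}}$ are now uniformly Lipschitz and locally bounded. By Arzelà–Ascoli and a diagonal argument, they converge along a subsequence to functions $h_i$ with difference quotients in $[1/M',M']$.

Choose $D$ indices $i$ for which the vectors $F'(x_i)$ are independent. For these indices, the equations

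$$F'(x_i)^\top\Phi(z)=h_i\big(F(x_i)^\top z\big) \tag{7}$$

define a Lipschitz map $\Phi$ on $B$, and $Z'_{t_{jk}}\to\Phi(z_j)$. Passing to the limit and using density shows that (7) holds for every $i$ and every $z\in B$.

By Rademacher's theorem, $\Phi$ has a derivative $A$ at some interior point. Differentiating (7) there shows that $A^\top F'(x_i)$ is a positive multiple of $F(x_i)$ for every $i$. Lemma 2(a) gives $p^\pi=0$ in the limit for some $\pi$. This is a contradiction, because $p^\pi$ is continuous in $(q,q')$. ∎

#### A.4.1 Proof of Proposition 2

**Step 1: Normalization.** Take $p=p^\pi$ from Lemma 6. Then $F'_{\pi(d)}=s_d\,e^{q'_{\pi(1)}-q_1}e^{p_d}F_d$, with constants $s_d$ bounded above and away from zero.

Absorb $\pi$ and the $s_d$ into $Z'$. Divide $h_\ell$ and $r_t(\ell)$ by $e^{(q'_{\pi(1)}-q_1)(\ell)}$. This changes the bounds in the hypotheses by constant factors and leaves the recovery error unchanged. We may thus assume $F'=e^pF$.

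Write $Z'_t=\lambda Z_t+b+\Delta_t$ on $I$, with $\lambda,b$ chosen by least squares. Then $\Delta$ satisfies the orthogonality conditions of Lemma 5. Regularity bounds the empirical variance of $(Z_t)_{t\in I}$ below in every direction, so $|\lambda|\le C$.

With $w$ and $\Gamma$ as in (6),

$$w_t(\ell)=f_\ell(u_t(\ell))+r_t(\ell),\qquad f_\ell(u):=h_\ell(u)-\lambda u-F'(\ell)^\top b. \tag{8}$$

Also $\sum_\ell\sum_{t\in I}w_t(\ell)^2\le CLT\,\Gamma^2$. Hence

$$\sum_\ell\sum_{t\in I}f_\ell(u_t(\ell))^2\le CLT(\Gamma^2+\nu^2). \tag{9}$$

**Step 2: Slopes of the links.** Put

$$\tau=\max\Big\{\frac{\log T}T,\ \nu\Big\},\qquad\eta=\tau\min\big\{1,(\nu/\tau^\beta)^{2/3}\big\},\qquad H=A\tau,$$

where $A\ge1$ is a large constant. Until $A$ is fixed, all constants are independent of it. We have $\nu\le\eta\le\tau$. Condition 3 lets us assume that $H$ is as small as needed and that $\eta$ is in the range of Lemma 5.

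Fix $(\ell,t,s)\in\mathcal T_\eta$ and omit $\ell$. Let $J=[u_t-H,u_t+H]$, and define

$$E_t^2=\frac1{TH}\sum_{i\in I:\ |u_i-u_t|\le H}f(u_i)^2.$$

We claim that

$$\operatorname{Lip}(f|_J)\le C\big(E_t/H+H^{\beta-1}\big). \tag{10}$$

For $\beta=1$, this follows from $|\lambda|\le C$.

For $\beta>1$, choose $m$ subintervals of $J$ of length $H/m$, separated by gaps of length $H/m$. By the second condition in (5), each corresponds to a slab meeting $B$ in volume at least $cH$. For large $A$, regularity puts at least $cTH$ of the values $u_i$, $i\in I$, in each subinterval. So each contains a point where $|f|\le CE_t$.

Let $P$ be the Taylor polynomial of $f$ of degree $m-1$ at $u_t$. On $J$, we have $|f-P|\le CH^\beta$ and $|f'-P'|\le CH^{\beta-1}$. Lagrange interpolation at the $m$ chosen points gives $\sup_J|P'|\le C(E_t+H^\beta)/H$. This proves (10).

**Step 3: A self-bounding inequality.** By (8) and (10), every near tie satisfies

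$$|w_t-w_s|\le a+C\frac\eta HE_t+|r_t|+|r_s|,\qquad a=C\eta H^{\beta-1}.$$

By regularity, at each location an index belongs to at most $CT\tau$ near ties. Likewise, an interval of length $2H$ contains at most $CTH$ of the values $u_i$, $i\in I$. Therefore $\sum_{t\in I}E_t^2\le C\sum_{t\in I}f(u_t)^2$. Lemma 5 and (9) give

$$\Gamma^2\le C\eta^2H^{2\beta-2}+C\frac{\eta\tau}{H^2}(\Gamma^2+\nu^2)+C\frac\tau\eta\nu^2.$$

Since $\eta\tau/H^2\le A^{-2}$, we can fix $A$ large enough to absorb the term containing $\Gamma^2$. By the choice of $\eta$,

$$\Gamma\le C\big(\eta\tau^{\beta-1}+\nu\sqrt{\tau/\eta}\big)\le C\big(\nu+\nu^{2/3}\tau^{\beta/3}\big)\le C\big[\nu+\nu^{2/3}(\log T/T)^{\beta/3}\big].$$

The last step uses $\beta\ge1$ in the case $\tau=\nu$.

**Step 4: The scale does not collapse.** By (8),

$$\lambda(u_t-u_s)=h_\ell(u_t)-h_\ell(u_s)+(r_t-r_s)-(w_t-w_s).$$

Multiply by $u_t-u_s$ and average over $\ell\in\mathcal G$ and $t,s\in I$. The slopes of $h_\ell$ and the average of $(u_t-u_s)^2$ are bounded below. Cauchy–Schwarz gives $\lambda\ge c-C(\Gamma+\nu)\ge c/2$.

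Finally, $Z_t-(Z'_t-b)/\lambda=-\Delta_t/\lambda$. Hence $\operatorname{err}(Z',Z)\le C\Gamma$. ∎

#### A.4.2 Proof of Theorem 2

Let $\theta$ be the true parameter, and let $\theta_0$ be its approximation in the net. Every point of $\mathcal C(\theta)$ is within $M\sqrt T$ of $\mathcal C(\theta_0)$, and conversely. A given test therefore rejects $\theta_0$ with probability at most

$$\exp\big(-(R/2-M\sqrt T)^2/(2\sigma^2)\big).$$

For large $C_R$, a union bound shows that $\theta_0$ survives all tests with probability at least $1-L^{-T}$.

On that event, the selected candidate $\widehat\theta$ was not tested against $\theta_0$, since both survive. Hence $\operatorname{dist}(\mathcal C(\widehat\theta),\mathcal C(\theta))<2R$. So there are links $\widehat g_\ell,\widetilde g_\ell\in\mathcal H_\beta(M)$ with

$$\sum_{\ell,t}\Big(\widehat g_\ell\big(\widehat F(\ell)^\top\widehat Z_t\big)-\widetilde g_\ell\big(u_t(\ell)\big)\Big)^2\le4R^2.$$

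By the chain rule, $h_\ell=\widehat g_\ell^{-1}\circ\widetilde g_\ell$ belongs to $\mathcal H_\beta(M')$, where $M'$ depends only on $\beta$ and $M$. Since $\widehat g_\ell^{-1}$ is $M$-Lipschitz, condition 2 of Proposition 2 holds with $\nu=2MC_R\sqrt{\log L/L}$. Condition 3 holds for $L,T\ge C$. Proposition 2 now gives the stated bound. ∎
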